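# A Short Proof of the Bias-Variance Expansion for Local Likelihood under Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Lebanon and Zhao (2009) gave asymptotic expansions for the bias and variance of the local likelihood estimator of a drifting word distribution. We derive these expansions from one law of large numbers and one reflection, using only a finite mean document length. The original statement needs two corrections: the online bias has the wrong sign, and the offline conditional bias omits a random term. We determine exactly when that term is negligible, and so prove the offline formula in every case in which it is true. For the unconditional bias it holds with no additional assumption. We also give short proofs of the same paper's results on penalized local likelihood.

## 1 Introduction

When the word distribution $\theta_t$ of a document stream changes with time, a natural estimate of $\theta_t$ pools the documents written near $t$ and weights them by a kernel. The main theoretical result of Zhao, Lebanon and Zhao (2009), henceforth ZLZ, is their Proposition 2. It gives the leading terms of the bias and variance of this estimate for symmetric (offline) and one-sided (online) kernels.

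The usual proof of such a result treats numerators and denominators separately. Each sum is replaced by an integral, the integrand is expanded, the sampling error is bounded, and the expansions are divided. The delicate part is the offline bias, whose first-order term nearly cancels. Its sampling error must therefore be controlled at a rate. The unconditional bias requires, in addition, the expectation of a random ratio.

We keep the weights normalized throughout and condition on the distance of each document from $t$. For a symmetric kernel this fixes all the weights, denominator included. What remains random is the side of $t$ on which each document lies, and the slight asymmetry of that coin toss produces the sampling density term in the bias. The only limit theorem needed is a law of large numbers with no rate.

Section 2 describes the estimator. Section 3 proves the expansions and settles the range of validity of the offline formula. Section 4, which is independent of Section 3, treats the penalized estimator. Section 5 compares the proofs with earlier work. No result of ZLZ is used.

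## 2 The Drift Model and its Estimation

We observe $n$ documents whose time stamps and lengths $(\tau_i,L_i)$ are iid. The time stamps have density $g$, and $L$ denotes a generic length. Given $I=(\tau_i,L_i)_{i\le n}$, the word count vectors $X_i\sim\mathrm{Mult}(L_i,\theta_{\tau_i})$ over a finite vocabulary are independent.

The kernel $K$ is a square integrable probability density with bounded support, and
$$\mu_{kl}=\int u^kK^l(u)\,du .$$
After rescaling the bandwidth $h$, we may assume that $K$ vanishes outside $[-1,1]$. In the **offline** scenario $K$ is even. In the **online** scenario $K(u)=0$ for $u\le0$.

Fix $t$ and put
$$U_i=\frac{t-\tau_i}{h},\qquad S(f)=\sum_{i=1}^nL_if(U_i),\qquad \pi_i=\frac{L_iK(U_i)}{S(K)} .$$
The local likelihood estimator is $\hat\theta_t=\sum_iK(U_i)X_i/S(K)$. Write $C(\theta)=\mathrm{diag}(\theta)-\theta\theta^\top$. Given $I$, the vector $X_i$ has mean $L_i\theta_{\tau_i}$ and covariance $L_iC(\theta_{\tau_i})$, so
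$$\mathrm{bias}(\hat\theta_t|I)=\sum_i\pi_i(\theta_{\tau_i}-\theta_t),\qquad
\mathrm{Var}(\hat\theta_t|I)=\frac{\sum_iL_iK^2(U_i)\,C(\theta_{\tau_i})}{S(K)^2}.\tag{1}$$
These are the two quantities that ZLZ expand (their Equations (11)–(12)).

The estimator is undefined when $S(K)=0$, an event whose probability tends to zero by Lemma 1 below. On that event we set the weights and the estimation error to zero. Conditioning on $S(K)>0$ instead would multiply the unconditional bias by a factor tending to one.

Our assumptions are those of ZLZ, with smoothness and positivity required only at $t$:

- **(i)** $\theta$ is twice differentiable at $t$, and $g$ is differentiable at $t$;
- **(ii)** $h\to0$ and $nh\to\infty$;
- **(iii)** $g(t)>0$;
- **(iv)** $L_i$ is independent of $\tau_i$ and has mean $\lambda\in(0,\infty)$.

## 3 Bias-Variance Analysis of $\hat\theta_t$

### 3.1 Asymptotic Expansions

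**Lemma 1.** *Assume (i)–(iv). If $f\ge0$ is integrable and vanishes outside $[-1,1]$, then*
$$\frac{S(f)}{nh}\xrightarrow{P}c=\lambda g(t)\int f .$$

*Proof.* Each $U_i$ has density $hg(t-hu)$. By independence, for any function $y\ge0$,
$$E\,e^{-\sum_iy(L_i)f(U_i)}=\Big(1-\frac{a_n}{n}\Big)^n,\qquad
a_n=nh\int_{-1}^1E\big(1-e^{-y(L)f(u)}\big)\,g(t-hu)\,du.\tag{2}$$
Take $y(L)=sL/(nh)$ with $s>0$. Dominated convergence, with bound $2g(t)sLf(u)$, gives $a_n\to sc$. Hence $Ee^{-sS(f)/(nh)}\to e^{-sc}$. The cases $s=1,2$ give $E\big(e^{-S(f)/(nh)}-e^{-c}\big)^2\to0$. $\square$

**Proposition 1.** *Assume (i)–(iv). In both scenarios*
$$\mathrm{Var}(\hat\theta_t|I)=\frac{\mu_{02}}{nh\,g(t)\lambda}\,C(\theta_t)+o_P\big((nh)^{-1}\big).\tag{3}$$
*In the online scenario*
$$\mathrm{bias}(\hat\theta_t|I)=-h\mu_{11}\dot\theta_t+o_P(h).\tag{4}$$
*In the offline scenario, with $b_t=\dot\theta_t\,g'(t)/g(t)+\ddot\theta_t/2$,*
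$$\mathrm{bias}(\hat\theta_t|I)=h^2\mu_{21}b_t-hZ\dot\theta_t+o_P(h^2),\tag{5}$$
$$E\hat\theta_t-\theta_t=h^2\mu_{21}b_t+o(h^2),\tag{6}$$
*where $Z$ is the mean-zero variable defined in (8).*

*Proof.* Only documents with $|U_i|\le1$ contribute to (1), and $\sum_i\pi_i\le1$. Thus every $o(\cdot)$ below has a nonrandom bound.

*Variance.* By continuity of $\theta$ at $t$, the variance in (1) equals $\big(C(\theta_t)+o(1)\big)S(K^2)/S(K)^2$. Lemma 1 gives (3).

*Online bias.* Let $M_k=\sum_i\pi_iU_i^k=S(u^kK)/S(K)$, so that $|M_k|\le1$. In either scenario, Taylor's formula for $\theta_{t-hU_i}$ gives
$$\mathrm{bias}(\hat\theta_t|I)=-hM_1\dot\theta_t+\tfrac12h^2M_2\ddot\theta_t+o(h^2).\tag{7}$$
For an online kernel $uK(u)\ge0$, so $M_1\xrightarrow{P}\mu_{11}$ by Lemma 1. This proves (4).

*Offline bias.* Condition on $R=(|U_i|,L_i)_{i\le n}$. Since $K$ is even, $R$ determines the weights $\pi_i$. The signs $\varepsilon_i=\operatorname{sgn}U_i$ are conditionally independent, and for $|U_i|\le1$ their conditional means are
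$$m_i=\frac{g(t-h|U_i|)-g(t+h|U_i|)}{g(t-h|U_i|)+g(t+h|U_i|)}=-h|U_i|\frac{g'(t)}{g(t)}+o(h).$$
Therefore
$$M_1=-h\frac{g'(t)}{g(t)}M_2+Z+o(h),\qquad Z=\sum_i\pi_i|U_i|(\varepsilon_i-m_i),\tag{8}$$
and $E(Z|R)=0$. Substituting in (7),
$$\mathrm{bias}(\hat\theta_t|I)=h^2M_2b_t-hZ\dot\theta_t+o(h^2).$$
Lemma 1 gives $M_2\xrightarrow{P}\mu_{21}$, which proves (5). Since $M_2$ is bounded, also $EM_2\to\mu_{21}$, and taking expectations proves (6). $\square$

Proposition 1 differs in appearance from the statement in ZLZ in three places.

First, their online variance displays two further terms, each a constant matrix times $1/n$. Since $1/n=o((nh)^{-1})$, these terms lie within their stated remainder, and their formula is equivalent to (3).

Second, their online bias has a plus sign. Their estimator uses the weights $K_h(t-\tau)$, where $K_h(r)=h^{-1}K(r/h)$, but their proof at $t=0$ uses $K_h(\tau)$, which reverses time. The minus sign is the correct one: an average over the past underestimates an increasing probability.

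Third, their offline bias is (5) without the term $hZ\dot\theta_t$. We examine this next.

### 3.2 The Offline Bias and its Dependence on the Bandwidth

ZLZ state that, under (i)–(iv),
$$\mathrm{bias}(\hat\theta_t|I)=h^2\mu_{21}b_t+o_P(h^2).\tag{9}$$
This cannot hold in general. Take $L=1$, $t=0$, $g$ uniform on $[-\frac14,\frac14]$, $\theta_\tau=(\frac12+\tau,\frac12-\tau)$, the uniform kernel, and $h=n^{-1/2}$. Then $b_0=0$, so (9) asserts a bias of $o_P(n^{-1})$. But the first component of the bias is the average of about $4\sqrt n$ independent uniform points of $[-h,h]$. By the central limit theorem, this average has exact order $n^{-3/4}$.

The following proposition proves (9) whenever it is true.

**Proposition 2.** *Assume (i)–(iv) and the offline scenario. Then (9) holds if and only if $\dot\theta_t=0$ or*
$$E\min\Big\{nh,\ \frac{L^2}{nh^3}\Big\}\to0.\tag{10}$$
*When $EL^2<\infty$, condition (10) is equivalent to $nh^3\to\infty$.*

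*Proof.* By (5), it suffices to show that $Z=o_P(h)$ is equivalent to (10). We show that each is equivalent to $Q=o_P(h^2)$, where $Q=\sum_i\pi_i^2U_i^2$.

For large $n$, all contributing documents have $|m_i|\le\frac12$. Hence
$$\sigma^2=E(Z^2|R)=\sum_i\pi_i^2U_i^2(1-m_i^2)\in[\tfrac34Q,\,Q].$$
If $Q=o_P(h^2)$, then $Z=o_P(h)$ by the conditional Chebyshev inequality. For the converse, the conditional fourth central moment of $\varepsilon_i$ is
$$(1-m_i^2)(1+3m_i^2)\le3(1-m_i^2)^2,$$
so $E(Z^4|R)\le3\sigma^4$ by independence. The Paley–Zygmund inequality states that $P(W\ge\frac12EW)\ge(EW)^2/(4EW^2)$ for $W\ge0$ with $0<EW^2<\infty$. Applied to $Z^2$ given $R$, it yields, for every $\delta>0$,
$$P(\sigma^2>2\delta h^2)\le12\,P(Z^2>\delta h^2).$$
Thus $Z=o_P(h)$ implies $Q=o_P(h^2)$.

Now put $y(L)=L^2/(nh^2)^2$, $f(u)=u^2K^2(u)$ and $T=\sum_iy(L_i)f(U_i)$. Then $Q/h^2=(nh/S(K))^2\,T$ when $S(K)>0$. By Lemma 1, $Q=o_P(h^2)$ if and only if $T\xrightarrow{P}0$. By (2), this holds if and only if $a_n\to0$. For all $y,f\ge0$,
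$$(1-e^{-f})\min\{1,y\}\le1-e^{-yf}\le(1+f)\min\{1,y\}.$$
So for large $n$, $a_n$ lies between two positive constant multiples of $nh\,E\min\{1,y(L)\}$, which is the expression in (10).

Finally, that expression lies between $P(L\ge1)\min\{nh,(nh^3)^{-1}\}$ and $EL^2/(nh^3)$. This proves the last assertion. $\square$

At the usual bandwidth $h\asymp n^{-1/5}$ the restriction is mild. The minimum in (10) is at most $L^{4/3}(nh^5)^{-1/3}$, so $EL^{4/3}<\infty$ suffices by dominated convergence. When the lengths have finite variance, the extra term does not affect the mean squared error expansion at any admissible bandwidth.

**Corollary 1.** *Assume (i)–(iv), the offline scenario and $EL^2<\infty$. Then $hZ=O_P(\sqrt{h/n})$, and for each word $w$,*
$$\mathrm{mse}([\hat\theta_t]_w|I)=h^4\mu_{21}^2[b_t]_w^2+\frac{\mu_{02}}{nh\,g(t)\lambda}[\theta_t]_w(1-[\theta_t]_w)+o_P\big(h^4+(nh)^{-1}\big).$$

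*Proof.* We have $E(Z^2|R)\le S(K)^{-2}\sum_iL_i^2K^2(U_i)$, and the sum has expectation $O(nh)$. By Lemma 1, $Z=O_P((nh)^{-1/2})$. In particular $hZ=o_P((nh)^{-1/2})$. Now square (5) and add (3). $\square$

## 4 Penalized Local Likelihood

ZLZ also shrink the estimate towards a strictly positive probability vector $q$ by maximizing
$$\ell^*(\theta)=\sum_w\Big(c_w\log\theta_w-\lambda_w\Big|\log\frac{\theta_w}{q_w}\Big|\Big)$$
over the simplex. Here $c_w\ge0$ are the kernel weighted word counts and $\lambda_w\ge0$ are penalties. We assume $c_w+\lambda_w>0$, so that $\ell^*=-\infty$ on the boundary.

Their characterization of the maximizer (their Proposition 5) rests on three lemmas and a restricted concavity result. It follows more directly from the nonnegativity of relative entropy.

**Proposition 3.** *The function $\ell^*$ has a unique maximizer. A strictly positive probability vector $\theta$ is that maximizer if and only if, for some $\beta>0$, the numbers $s_w=c_w-\beta\theta_w$ satisfy*
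$$|s_w|\le\lambda_w\ \text{ for all }w,\qquad s_w=\lambda_w\operatorname{sgn}(\theta_w-q_w)\ \text{ when }\theta_w\ne q_w.\tag{11}$$

*Proof.* Condition (11) says that $\theta_w$ is the point of the interval $[(c_w-\lambda_w)/\beta,\ (c_w+\lambda_w)/\beta]$ nearest to $q_w$. This point is positive and continuous in $\beta$. It is at least $q_w$ for small $\beta$, and it tends to $0$ as $\beta\to\infty$. For some $\beta$ these points therefore sum to one, so a solution of (11) exists.

Let $\theta$ be any solution. For every strictly positive probability vector $\eta$,
$$\ell^*(\eta)\le\sum_w\Big(c_w\log\eta_w-s_w\log\frac{\eta_w}{q_w}\Big)=\beta\sum_w\theta_w\log\eta_w+\sum_ws_w\log q_w,$$
with equality at $\eta=\theta$. Hence $\ell^*(\theta)-\ell^*(\eta)\ge\beta\sum_w\theta_w\log(\theta_w/\eta_w)$, which is positive unless $\eta=\theta$. $\square$

Fix a solution $(\theta,\beta)$ of (11) and write $n_w^\pm=(c_w\pm\lambda_w)/q_w$. The nearest point description gives
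$$A^+=\{w:\theta_w>q_w\}=\{w:n_w^->\beta\},\qquad A^-=\{w:\theta_w<q_w\}=\{w:n_w^+<\beta\},$$
with $\theta_w=(c_w\mp\lambda_w)/\beta$ on $A^\pm$. The identity $\sum_w(\theta_w-q_w)=0$ becomes
$$\sum_{w\in A^+}q_w(n_w^--\beta)=\sum_{w\in A^-}q_w(\beta-n_w^+),\tag{12}$$
in which every term is positive. These are the formulas of their Corollary 4.

The algorithm of ZLZ returns $q$ if $\max_wn_w^-\le\min_wn_w^+$. Otherwise it starts from singletons $B^+=\{\arg\max_wn_w^-\}$ and $B^-=\{\arg\min_wn_w^+\}$ and repeats the following steps until nothing is added.

1. Compute the $q$-weighted average $\gamma$ of the numbers $n_w^-$ ($w\in B^+$) and $n_w^+$ ($w\in B^-$).
2. Among the words in neither set, take one with the largest $n_w^-$ and add it to $B^+$ if $n_w^->\gamma$. Likewise, take one with the smallest $n_w^+$ and add it to $B^-$ if $n_w^+<\gamma$.

**Proposition 4.** *The initial test succeeds exactly when $q$ is the maximizer. Otherwise the algorithm ends with $B^\pm=A^\pm$ and $\gamma=\beta$.*

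*Proof.* The first claim is (11) for $\theta=q$. In the remaining case both $A^+$ and $A^-$ are nonempty, so initially $B^\pm\subseteq A^\pm$. While these inclusions hold, there are two possibilities for $B^+$.

- If $B^+\ne A^+$, the candidate for $B^+$ has $n_w^->\beta$ and so belongs to $A^+$.
- If $B^+=A^+$, then (12) gives $\gamma\ge\beta$. Any candidate has $n_w^-\le\beta\le\gamma$ and is rejected.

The symmetric statements hold for $B^-$, so the inclusions persist. The sets only grow, so the algorithm stops. At that point suppose, by symmetry, that $\gamma\le\beta$. Then $B^+=A^+$, since otherwise its candidate would be added. Hence $\gamma=\beta$, and the same reasoning gives $B^-=A^-$. $\square$

## 5 Related Work

The model and the leading terms in Proposition 1 are due to Lebanon and Zhao (2008) and ZLZ. For documents of length one, the estimator is that of Nadaraya (1964) and Watson (1964), whose bias formula goes back to Rosenblatt (1969). The proof in ZLZ replaces sums by integrals without bounding the sampling error at the required rate, which is how the term $hZ\dot\theta_t$ is lost.

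The simplest complete argument we know for the conditional expansion is the textbook mean and variance calculation for kernel regression (see Hansen, 2022, Chapter 19). It produces a remainder $O_P(\sqrt{h/n})$, which also appears in Shimizu (2024, Theorem 2), so the existence of the extra term is known. In the present setting, its Chebyshev bounds need $EL^2<\infty$ and $\int K^4<\infty$, or else an added truncation argument. The unconditional bias is usually handled separately, through moment bounds for a ratio (Collomb, 1977; Doukhan and Lang, 2009).

Section 3.1 obtains both the conditional and the unconditional expansion with none of these steps. It computes no variance of a kernel sum, expands nothing under an integral, and needs neither truncation nor a moment bound for the denominator. We have not found the exact criterion (10) in the literature.

The tools themselves are classical. Lemma 1 adapts the Laplace transform proof of the weak law of large numbers (Feller, 1971). Conditioning on distances to the target point is familiar from nearest neighbor regression, for example in Bhattacharya and Mack (1987). Our use of it is to fix the normalized kernel weights.

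The statements and the algorithm in Section 4 belong to ZLZ. Bounding an $L_1$ penalty by a linear function is the device behind the duality between $L_1$ regularization and box constrained maximum entropy (Dudík et al., 2007). Dubiner et al. (2013) solve a closely related entropy problem by clipping each coordinate and fixing one scalar by continuity, as in the existence step of Proposition 3.

## 6 Discussion

To second order, the bias of the local likelihood estimator is determined by two bounded averages, $M_1$ and $M_2$. Their limits follow from a law of large numbers, and for symmetric kernels a reflection expresses the conditional mean of $M_1$ in terms of $M_2$. This separates the systematic effect of the sampling density from the chance imbalance between past and future documents, which is the term missing from the original statement.

The multinomial model entered Section 3 only through (1). The same proof therefore applies when words are replaced by other conditionally independent observations with a twice differentiable mean and a continuous covariance.
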